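# Designing Queuing Networks from Samples at Any Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capacity is expensive, so an economical queuing system usually operates close to saturation. Existing methods for learning such a design from samples have guarantees that deteriorate in this regime. They also tend to require a closed-form delay or the stability of every admissible design.

This work shows that the deterioration is not intrinsic. We consider the exact steady-state mean delays of max-plus networks, including G/G/1, fork–join and tandem systems, in which the service times of a job at different stations may be arbitrarily dependent. From $T$ samples, the proposed algorithm returns a design that, with high probability, meets every delay constraint and has optimality gap $\tilde{\mathcal O}(T^{-1/2})$. The bound depends neither on the load at the optimum nor on the number of design variables. It requires only that some design, however wasteful, has spare capacity. A lower bound shows that for a single link with delay budget $D$, the sample complexity is $\epsilon^{-2}\max\{1,1/D\}$ up to logarithmic factors.

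## I. Introduction

Link rates, transmit powers and server speeds are often fixed before a network goes into operation, on the basis of a limited record of packet lengths and channel gains. A designer who minimizes cost under a generous delay budget will push the load toward one. There the delay is very sensitive to the input distribution, and a small estimation error can make it infinite.

Thomdapu and Rajawat [1] formulated this train-then-operate problem as a compositional stochastic program, with delay expressed as a non-linear function of a few expectations. In their M/G/1 example, every admissible design has load at most some $\rho<1$, and the constants of the analysis grow as powers of $1/(1-\rho)$. They observe that convergence may therefore slow down near the stability boundary. For G/G/1 queues, which have no delay formula, they use an effective-capacity approximation.

We ask whether a heavily loaded design actually needs more data. For a hard constraint on one M/G/1 queue the answer is easy, since clearing the denominator of the Pollaczek–Khinchin formula gives an ordinary expectation constraint. No such reduction is available for general arrivals or for networks. The delay then depends on the whole joint law of the service times, through busy periods whose lengths diverge with the load.

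Our answer is that no extra data is needed. The key step is a quantitative comparison theorem. We identify a discrepancy between laws of service vectors that can be estimated at the parametric rate, and show that a discrepancy $v$ is offset by $\tilde{\mathcal O}(v)$ extra capacity at every load. A regularized, subsampled plug-in rule then gives a dimension-free guarantee. The results concern the number of samples. The algorithm solves convex programs whose running time we do not bound.

Sec. II states the problem and gives examples. Sec. III presents the algorithm and its analysis, Sec. IV proves the lower bound, and Sec. V concludes. The lemmas are proved in the appendices.

### A. Related Work

The compositional gradient method of [2] was extended to compositional constraints in [1], with rate $T^{-1/12}$. Later work obtained $T^{-1/4}$ [3] and, for convex outer functions, $T^{-1/2}$ [4]. These streaming methods have many uses outside queuing. However, they need the delay as an explicit function of finitely many means, and their constants involve its gradient.

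Exact delays have been optimized by sample-path methods [5] and, for single-server queues, by online learning [6], [7]. The convergence results of [5] are asymptotic, while the main guarantees of [6], [7] assume uniform stability over the design set. Convexity and stochastic comparison of max-plus systems are classical [8], [9], and our job-by-job replacement argument comes from that theory. To our knowledge, no earlier guarantee for exact G/G/1 or network delays is uniform in both load and dimension.

The statistical argument builds on several known ideas. Regularization and stability can replace uniform convergence in convex learning [10]. Objectives averaged over subsamples are used in robust optimization [11]. The expected optimal value of a sample-average problem increases with the sample size [12]. The nested block decomposition in Appendix B is adapted from [13], [14]. Finally, tightening the problem to obtain exact feasibility follows [1].

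## II. Problem Formulation and Examples

### A. Problem Formulation

Jobs are numbered $t=1,2,\ldots$ backward in time and carry i.i.d. random vectors $\zeta_t$ with unknown law $P$. Under a design $x\in\mathcal X\subset\mathbb R^n$, job $t$ has service vector $y_t=h(x,\zeta_t)\in\mathbb R^J$. Its $j$-th entry is the time the job needs on *segment* $j$ of the network.

A *path* is a finite sequence $\mathbf j=(j_1,\ldots,j_k)$ of segments. Each of finitely many flows $i$ assigns to each path an offset $a_i(\mathbf j)\in[-\infty,\infty)$, with $a_i(\emptyset)=0$. The offsets encode the topology and the arrivals. They may be random, are independent of the $\zeta_t$, and have a known law. For a fixed $\vartheta\in(0,1]$ and any $r\in\mathbb R$, let

$$
W_i(y;r)=\vartheta r+\sup_{k\ge0}\ \max_{j_1,\ldots,j_k}\Big\{a_i(\mathbf j)+\sum_{t=1}^k (y_{t,j_t}+r)\Big\}. \tag{1}
$$

The steady-state delay of flow $i$ is $W_i(y;0)$. A positive $r$ stresses the system by lengthening every job by $r$ and every delay by a further $\vartheta r$.

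Let $w_i(x,Q;r)\in(-\infty,\infty]$ be the mean of (1) when the $\zeta_t$ have law $Q$, and collect these means in a vector $w$. Given a cost $c$ and a delay penalty $\varphi$, set $F(x,Q;r)=c(x)+\varphi(w(x,Q;r))$. This is taken to be $+\infty$ if some $w_i$ is infinite. The design problem is

$$
F^\star=\inf_{x\in\mathcal X}F(x),\qquad F(x):=F(x,P;0). \tag{$\mathcal P$}
$$

The penalty may take the value $+\infty$, so $(\mathcal P)$ includes hard constraints $w_i\le D_i$. Any finite bound on $F(x)$ certifies that $x$ meets them.

### B. Design of queuing networks

Let $A_t$ be the time from the arrival of job $t$ to the next arrival. Paths not mentioned below have offset $-\infty$.

*1) Example 1: Parallel G/G/1 queues over fading channels.* Let $h_i=1/(B_i\log(1+\zeta_ip_i))$, where $B_i$ is the bandwidth, $\zeta_i$ the channel gain and $p_i$ the power of link $i$. This is convex in $p_i$. It is bounded and Lipschitz when gains and powers are bounded away from zero. Give the path $(i,\ldots,i)$ of length $k$ the offset $a_i=-\sum_{t=1}^kA_t$. Then $W_i(y;0)$ is Loynes' expression for the waiting time.

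The arrival rates $\lambda_i$ can also be design variables. Measure time in mean interarrival times and put $u_i=\log\lambda_i$. The service time $e^{u_i}h_i$ is jointly convex in $(u_i,p_i)$, and $w_i$ becomes the mean number of waiting packets.

*2) Example 2: Fork–join transmission.* Each packet is split over $J$ links with correlated gains and is delivered when its last piece arrives. There is one flow, and every constant path of length $k\ge1$ has offset $-\sum_{t=2}^kA_t$.

*3) Example 3: Multi-hop routes.* A packet crosses $L$ queues in series and keeps its length, so its service times are dependent. The segments are the $L(L+1)/2$ intervals of hops, and $h_j$ is the total service time on interval $j$. In an admissible path, the first interval ends at hop $L$, each later one ends where its predecessor starts, and the last starts at hop 1. With offset $-\sum_{t=2}^kA_t$, (1) at $r=0$ is the usual longest-path formula for the end-to-end delay [8].

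## III. Subsampled Plug-in Design

### A. Assumptions

**A1.** The set $\mathcal X$ is convex and compact, with diameter at most $R$. The cost $c\ge0$ is convex and continuous. The penalty $\varphi$ is convex and non-decreasing, with values in $[0,\infty]$.

**A2.** Each $h_j(\cdot,\zeta)$ is convex and $G$-Lipschitz, with values in $[0,B]$, where $B\ge GR$.

**A3.** The $T$ training samples are i.i.d. with law $P$.

**A4.** For known constants $\sigma,\bar F>0$, some design $\tilde x$ satisfies $F(\tilde x,P;\sigma)\le\bar F$.

Assumption A4 is a Slater condition, and $\tilde x$ need not be known. For hard constraints, it asks for one design of cost at most $\bar F$ whose delays are at most $D_i-\vartheta\sigma$ after every job is lengthened by $\sigma$. Raising the budgets $D_i$ preserves A4 with the same constants, even as the optimal load tends to one. Other designs may be unstable.

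By A1 and A2, $F(x,Q;r)$ is jointly convex in $(x,r)$ and non-decreasing in $r$. We rescale time and $x$ so that $B=R=1$ and $G\le1$, and restore $B$ in Theorem 1.

### B. Proposed Algorithm

One cannot trust the empirical delay of every design. Adapting an example from [10], let $\zeta$ be uniform on $\{0,1\}^n$, let the service time be $(\sum_i\zeta_ix_i^2)^{1/2}$ on the unit ball, and let arrivals be spaced $1/4$ apart. If $n\gg2^T$, then with high probability some coordinate vanishes in every sample. The corresponding basis vector has empirical delay zero and true load 2. The algorithm therefore controls how its output depends on individual samples.

Fix $\delta\in(0,1/2]$ and let $\nu=\lceil\log_2(2/\delta)\rceil$. Let $m$ be the largest power of two with $(3\nu+1)m\le T$, and assume $m\ge2$. With the absolute constant $C_0$ of Lemma 2, define

$$
\mu=C_0\sqrt{J/m}\,\log^{3/2}m,\qquad \Gamma=2\sqrt{J(1+\log m)/\vartheta},\qquad \Lambda=4\bar F/\sigma,
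$$

$$
\gamma=\Gamma\Big(65\mu+4C_0\sqrt{\log(2\nu/\delta)/m}\Big).
$$

The algorithm uses the surrogate cost

$$
\Psi(x,Q)=\frac1{\Lambda\Gamma}\inf_{r\le\gamma}\big\{F(x,Q;r)+\Lambda(\gamma-r)\big\}. \tag{2}
$$

In words, the system is stressed by $\gamma$, and relief can be bought at unit price $\Lambda$.

The function $\Psi(\cdot,Q)$ is convex. Lowering $r$ by $u$ offsets any change of at most $u$ in the service times. Hence $F(x,Q;-1)\le c(x)+\bar F$, the function $\Psi(\cdot,Q)$ is finite and continuous, and

$$
|\Psi(x,Q)-\Psi(x,Q')|\le1/\Gamma\le1. \tag{3}
$$

Let $P_S$ be the empirical law of the samples indexed by $S$, and fix $x_0\in\mathcal X$. For $N\ge m$, define

$$
\hat\Psi_N(x)=\binom Nm^{-1}\sum_{S\subset\{1,\ldots,N\},\,|S|=m}\Psi(x,P_S)+\mu\|x-x_0\|^2. \tag{4}
$$

> **Algorithm 1: Subsampled plug-in design**
>
> 1. Split the samples into $\nu$ batches of size $3m$ and a validation batch of size $m$.
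> 2. Within each of the $\nu$ batches, compute $x_N=\arg\min_{\mathcal X}\hat\Psi_N$ for $2m<N\le3m$. Form the candidate $\bar x=\frac1m\sum_{N=2m+1}^{3m}x_N$.
> 3. **Output** the candidate $\hat x$ with the smallest $\Psi(\bar x,P_{\rm val})$, where $P_{\rm val}$ is the empirical law of the validation batch.

### C. Performance Analysis

The analysis has three steps. We first convert a discrepancy between laws into extra capacity. We then bound that discrepancy for designs that depend weakly on each sample, and finally show that the $x_N$ are such designs on average.

For a random variable $\xi\in[0,1]$ and $\pi\in(0,1]$, let

$$
H_\pi(\xi)=\min_{\tau\in\mathbb R}\{\pi\tau+\mathbb E(\xi-\tau)^+\}.
$$

This is the integral of $\xi$ over its top $\pi$-fraction of outcomes. The minimum is attained whenever $\mathbb P(\xi>\tau)\le\pi\le\mathbb P(\xi\ge\tau)$ [15].

Let $\mathcal Z=\{z\in[-1,0]^J:\max_jz_j=0\}$ and $M_z(y)=\max_j(y_j+z_j)$, which maps $[0,1]^J$ into $[0,1]$. If $Y$ and $Y'$ denote $h(x,\zeta)$ under $Q$ and $Q'$, define

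$$
d_x(Q,Q')=\frac1{\sqrt m}+\sup_{z\in\mathcal Z,\ 0<\pi\le1}\frac{H_\pi(M_z(Y))-H_\pi(M_z(Y'))}{\sqrt\pi}. \tag{5}
$$

The supremum lies in $[0,1]$ because $0\le H_\pi\le\pi$.

**Lemma 1.** For all $x,Q,Q',r$ and every flow $i$,

$$
w_i\big(x,Q;\,r-\Gamma d_x(Q,Q')\big)\le w_i(x,Q';r).
$$

Consequently, $\Psi(x,Q)\le\Psi(x,Q')+d_x(Q,Q')$.

Lemma 1, proved in Appendix A, assumes nothing about stability. It is the reason the load is absent from our bounds. The next two lemmas are proved in Appendices B and C.

**Lemma 2.** There is an absolute constant $C_0\ge2$ for which the following hold. Let $P_m$ be the empirical law of $m$ i.i.d. samples from $P$.

(a) For fixed $x$, $\mathbb E\,d_x(P_m,P)\le\mu$. Moreover, with probability at least $1-\delta'$, both $d_x(P_m,P)$ and $d_x(P,P_m)$ are at most $\mu+C_0\sqrt{\log(1/\delta')/m}$.

(b) Let $X\in\mathcal X$ be a function of the samples and of independent auxiliary variables. Suppose that replacing any one sample by an independent copy changes $X$ by at most $s$ in root mean square. Then $\mathbb E\,d_X(P,P_m)\le\mu(1+s\sqrt m)$.

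**Lemma 3.** Each candidate satisfies $\mathbb E\Psi(\bar x,P)\le\Psi^\star+15\mu$, where $\Psi^\star=\min_{\mathcal X}\Psi(\cdot,P)$.

We can now state the main result.

**Theorem 1.** Suppose that A1–A4 hold and that $T$ is large enough for $\gamma\le\sigma/2$. Then, with probability at least $1-\delta$, the output of Algorithm 1 has finite mean delays, satisfies all hard constraints, and obeys

$$
F(\hat x)-F^\star\le\frac{4\bar F\gamma}{\sigma}\le C\,\frac{\bar FBJ}{\sigma\sqrt{\vartheta T}}\,\log^{5/2}\frac T\delta,
$$

where $C$ is an absolute constant.

*Proof.* We first bound the surrogate cost and then return to $(\mathcal P)$.

By Lemma 3 and Markov's inequality, each candidate has $\Psi(\bar x,P)\le\Psi^\star+30\mu$ with probability at least $1/2$. The batches are independent, so some candidate has this property with probability at least $1-\delta/2$.

Condition on the candidates, and apply Lemmas 1 and 2(a) to the validation batch with $\delta'=\delta/(2\nu)$. With probability at least $1-\delta/2$, every candidate satisfies

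$$
|\Psi(\bar x,P_{\rm val})-\Psi(\bar x,P)|\le\mu+C_0\sqrt{\log(2\nu/\delta)/m}.
$$

On these two events,

$$
\Psi(\hat x,P)-\Psi^\star\le32\mu+2C_0\sqrt{\log(2\nu/\delta)/m}<\gamma/(2\Gamma). \tag{6}
$$

Now let $V(r)=\inf_xF(x,P;r)$. This function is convex, and $0\le V(r)\le\bar F$ for $r\le\sigma$. For $r\le\gamma\le\sigma/2$ it follows that

$$
V(\gamma)-V(r)\le(\gamma-r)\frac{V(\sigma)-V(\gamma)}{\sigma-\gamma}\le\frac\Lambda2(\gamma-r). \tag{7}
$$

Since $\Lambda\Gamma\Psi^\star\le V(\gamma)$, (2) and (6) provide some $r\le\gamma$ with

$$
F(\hat x,P;r)+\Lambda(\gamma-r)<V(\gamma)+\Lambda\gamma/2. \tag{8}
$$

By (7), the left side is at least $V(\gamma)+\Lambda(\gamma-r)/2$, so $r>0$. Monotonicity in $r$, then (8), and then (7) at $r=0$ give

$$
F(\hat x)\le F(\hat x,P;r)\le V(\gamma)+\Lambda\gamma/2\le F^\star+\Lambda\gamma .
$$

The order bound follows from $m>T/(6\nu+2)$. ∎

Table I compares Theorem 1 with the compositional guarantees. Those methods have cheap iterations, which Algorithm 1 does not offer.

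**Table I: Guarantees for queuing design from $T$ samples**

| Method | Delay model | Constants involve the delay gradient | Optimality gap | Constraint violation |
|---|---|---|---|---|
| [1] | smooth function of means | yes | $\mathcal O(T^{-1/12})$ | 0 in expectation |
| [3] | smooth function of means | yes | $\mathcal O(T^{-1/4})$ | 0 in expectation |
| [4] | convex function of means | yes | $\mathcal O(T^{-1/2})$ | $\mathcal O(T^{-1/2})$ |
| Theorem 1 | exact, any network (1) | no | $\tilde{\mathcal O}(T^{-1/2})$ | 0 with probability $1-\delta$ |

## IV. Tightness of the Bound

Consider a slotted link that receives $\zeta\sim\mathrm{Bernoulli}(p)$ packets per slot and serves $x\in[0,2]$ per slot. The goal is to minimize $x$ subject to a mean backlog of at most $D$, with $p\in[0,1]$ unknown.

This is $(\mathcal P)$ with $J=1$, $h=\zeta+2-x$, offset $-2k$ and $B=3$. Assumption A4 holds with $\tilde x=2$, $\sigma=1$, $\bar F=2$ and $\vartheta=\min\{1,D\}$. By Theorem 1, $\tilde{\mathcal O}(\epsilon^{-2}/\min\{1,D\})$ samples suffice for a feasible $\epsilon$-optimal design.

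**Theorem 2.** Let $\epsilon\le1/8$ and $\delta<1/4$. Suppose that, for every $p$, an algorithm returns a feasible $\epsilon$-optimal design with probability at least $1-\delta$. Then

$$
T\ge\frac{\log(1/(4\delta))}{160\,\epsilon^2\min\{1,D\}} .
$$

*Proof.* Let $x^\star(p)$ be the optimal value and let $\bar p=\min\{1,2D\}$. Clearly $x^\star(0)=0$. We claim that $x^\star(\bar p)\ge1/2$. If $\bar p=2D$, this holds because the mean backlog is at least $\bar p(1-x)$. If $\bar p=1$, every $x<1$ is unstable.

Write $p=\sin^2\phi$ and $\bar\phi=\arcsin\sqrt{\bar p}$, so that $\bar\phi^2\le2.5\,\bar p$. Divide $[0,\bar\phi]$ into $k=\lceil1/(4\epsilon)\rceil\ge2$ equal intervals. The endpoints of some interval give parameters $p,p'$ with

$$
x^\star(p')-x^\star(p)\ge1/(2k)>\epsilon .
$$

No output is acceptable for both, so the algorithm yields a test between them whose two error probabilities sum to at most $2\delta$.

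By Le Cam's inequality [16], this sum is at least half the squared Hellinger affinity. For $T$ samples the affinity is $\cos^T(\bar\phi/k)$. Since $\cos u\ge e^{-u^2}$ on $[0,1]$,

$$
4\delta\ge\exp(-2T\bar\phi^2/k^2)\ge\exp(-80\,T\bar p\,\epsilon^2).
$$

The result follows from $\bar p\le2\min\{1,D\}$. ∎

For $0<p<1$, Kingman's bound (Appendix A) gives $x^\star(p)\le p+p(1-p)/(2D)$, so the optimal load is at least $2D/(2D+1)$. As $D\to\infty$ the link saturates while the sample complexity stays bounded. The expensive regime is $D\to0$, where rare arrivals determine the design.

## V. Conclusion

Max-plus queuing networks with convex, bounded service times can be designed against their exact mean delays at the rate $\tilde{\mathcal O}(T^{-1/2})$, with no constraint violation with high probability. The guarantee is uniform in the optimal load, the design dimension and the dependence between stations. Its dependence on $T$ and $\vartheta$ is optimal up to logarithms. We have not determined the best dependence on $J$, or whether a streaming first-order method can achieve the same guarantee.

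## Appendix A: Proof of Lemma 1

Let $Y,Y'$ be as in (5), and put $v=d_x(Q,Q')$ and $u=\Gamma v$. We add a random amount of work $\Delta$ to $Y'$ so that it dominates $Y$, and then show that extra capacity $u$ absorbs this work.

*Construction of $\Delta$.* Let $\omega$ be uniform on $(0,1)$ and independent of $Y'$. For a real function $\xi$ of $Y'$, let $U(\xi)$ be the conditional probability, given $(Y',\omega)$, that an independent copy of $(\xi,\omega)$ exceeds $(\xi,\omega)$ lexicographically. This is the rank of $\xi$ from the top, with ties broken by $\omega$. It is uniform on $(0,1)$, and

$$
\mathbb E[\xi;\,U(\xi)\le\pi]=H_\pi(\xi).
$$

Suppose that $j$ attains the maximum in $M_z(Y')$. Any copy that exceeds $(Y'_j,\omega)$ in coordinate $j$ also exceeds $(M_z(Y'),\omega)$ in the statistic $M_z$. Hence

$$
U_0:=\min_jU(Y'_j)\le U(M_z(Y'))\qquad\text{for every }z\in\mathcal Z. \tag{9}
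$$

Set $\Delta=\min\{1,v/\sqrt{U_0}\}$. Since $v\ge m^{-1/2}$,

$$
\mathbb E\Delta^2\le J\int_0^1\min\{1,v^2/\rho\}\,d\rho\le Jv^2(1+\log m)=\vartheta u^2/4. \tag{10}
$$

*One job.* We claim that for every $b\in[-\infty,\infty)^J$,

$$
\mathbb E\big[\max_j(Y_j+b_j)\big]^+\le\mathbb E\big[\max_j(Y'_j+\Delta+b_j)\big]^+. \tag{11}
$$

This is trivial if every $b_j$ is $-\infty$. Otherwise put $\tau=-\max_jb_j$ and $z_j=\max\{b_j+\tau,-1\}$. Then $z\in\mathcal Z$, and $\max_j(y_j+b_j)=M_z(y)-\tau$ on $[0,1]^J$.

Let $\pi=\mathbb P(M_z(Y)>\tau)$, which we may assume is positive. The event $\mathcal E=\{U(M_z(Y'))\le\pi\}$ has probability $\pi$, and on it $\Delta\ge\min\{1,v/\sqrt\pi\}$ by (9). Therefore

$$
\begin{aligned}
\mathbb E(M_z(Y)-\tau)^+&=H_\pi(M_z(Y))-\pi\tau\\
&\le H_\pi(M_z(Y'))+\min\{\pi,v\sqrt\pi\}-\pi\tau\\
&\le\mathbb E[M_z(Y')+\Delta-\tau;\ \mathcal E],
\end{aligned}
$$

which implies (11).

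*All jobs.* Take independent i.i.d. sequences $(Y_t)$ and $(Y'_t,\Delta_t)$, independent of the offsets. Restrict (1) to paths of length at most $k$. Given the offsets and all jobs other than $t$, the maximum over paths has the form

$$
b_0+\big[\max_j(y_{t,j}+b_j)\big]^+,
$$

where $b_0\in[0,\infty)$ is the best value among paths shorter than $t$. By (11), replacing $Y_t$ with $Y'_t+\Delta_t\mathbf 1$ cannot decrease its expectation. Do this for $t=1,\ldots,k$ and let $k\to\infty$. Monotone convergence gives

$$
\mathbb EW_i(Y;r-u)\le\mathbb EW_i(Y'+\Delta\mathbf 1;r-u).
$$

*Absorbing the added work.* Directly from (1),

$$
W_i(Y'+\Delta\mathbf 1;r-u)\le W_i(Y';r)-\vartheta u+\sup_{k\ge0}\sum_{t=1}^k(\Delta_t-u).
$$

Kingman's bound [17] states that i.i.d. variables $\xi_t$ with negative mean and finite variance satisfy

$$
\mathbb E\sup_{k\ge0}\sum_{t=1}^k\xi_t\le\frac{\operatorname{Var}\xi_1}{2|\mathbb E\xi_1|}.
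$$

By (10), $\mathbb E\Delta\le u/2$, so the supremum involving $\Delta_t$ has mean at most $\vartheta u/4$. This proves the first assertion. For the second, use $r-u$ in the infimum (2) for $Q$ whenever $r$ is used for $Q'$. ∎

## Appendix B: Proof of Lemma 2

Put $\ell=10J\log m$, and let $C$ denote absolute constants. We write $Pf$ for the integral of $f$ over a fresh $\zeta\sim P$. We begin with two reductions.

**Lemma 4.** Let $\xi,\xi'\in[0,1]$ and $v>0$. Suppose that

$$
\mathbb E(\xi-\tau)^+\le\mathbb E(\xi'-\tau)^++v\sqrt{\mathbb P(\xi>\tau)}\qquad\text{for all }\tau\in[0,1].
$$

Then $H_\pi(\xi)\le H_\pi(\xi')+2v\sqrt\pi$ for all $\pi$.

*Proof.* The hypothesis extends to all real $\tau$, because the difference of the expectations is constant for $\tau\le0$ and zero for $\tau\ge1$. Let $\tau$ attain the minimum in $H_\pi(\xi')$, and for $u\ge0$ put

$$
g(u)=\mathbb E(\xi-\tau-u)^+-\mathbb E(\xi'-\tau)^+.
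$$

This function is Lipschitz and non-increasing. The hypothesis at $\tau+u$ gives $g\le v\sqrt{-g'}$ almost everywhere. If $g(u)>0$, then $(1/g)'\ge v^{-2}$ almost everywhere on $[0,u]$. Thus $g(u)\le v^2/u$ for every $u>0$, and

$$
H_\pi(\xi)\le\pi(\tau+u)+\mathbb E(\xi-\tau-u)^+\le H_\pi(\xi')+\pi u+v^2/u .
$$

Take $u=v/\sqrt\pi$. ∎

Let $q_{z,\pi}(x)$ be the least $\tau\ge0$ with $P\{M_z(h(x,\zeta))>\tau\}\le\pi$. It is 1-Lipschitz in $x$, and also in $z$ for the maximum norm. For $\theta=(z,u,\pi)$ with $u\in[0,1]$, define

$$
f_\theta(x)=f_\theta(x,\zeta)=\big(M_z(h(x,\zeta))-q_{z,\pi}(x)-u\big)^+ .
$$

This function lies in $[0,1]$, is 2-Lipschitz in $x$, and satisfies

$$
P\{f_\theta(x)>0\}\le\pi\qquad\text{for every }x. \tag{12}
$$

Let $\Theta$ consist of the $\theta$ for which $u$ and the entries of $z\in\mathcal Z$ are multiples of $1/m$, and $\pi\in[\ell/m,1]$ is a power of $1/2$. Then $|\Theta|\le(m+1)^{J+2}\le m^{2J+4}$.

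**Lemma 5.** Fix $x$, the samples, and $v\ge0$. If $(P-P_m)f_\theta(x)\le v\sqrt\pi$ for all $\theta\in\Theta$, then $d_x(P,P_m)\le C(v+\sqrt{\ell/m})$. If $(P_m-P)f_\theta(x)\le v\sqrt\pi$ for all $\theta\in\Theta$, the same bound holds for $d_x(P_m,P)$.

*Proof.* Fix $z$ and write $M=M_z(h(x,\zeta))$. For the first claim, take $\tau\in[0,1]$ and let $\rho=P\{M>\tau\}$. If $\rho<\ell/m$, then $P(M-\tau)^+\le\rho\le\sqrt{\rho\ell/m}$.

Otherwise choose a dyadic $\pi\in[\rho,2\rho)$. Then $\tau=q_{z,\pi}(x)+u$ for some $u\in[0,1]$. Rounding $(z,u)$ to the grid changes $f_\theta$ by at most $3/m$, so

$$
(P-P_m)(M-\tau)^+\le v\sqrt{2\rho}+6/m\le(\sqrt2v+6/\sqrt m)\sqrt\rho .
$$

Lemma 4 now gives the first claim.

For the second, fix a level $\rho$. The empirical value of $H_\rho(M)$ exceeds the true one by at most $\rho$, which suffices if $\rho<\ell/m$. It also exceeds it by at most $(P_m-P)(M-\tau)^+$, where $\tau=q_{z,\rho}(x)$. Since $\tau\ge q_{z,\pi}(x)$ for the dyadic $\pi\in[\rho,2\rho)$, the same rounding applies. ∎

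We use Bernstein's inequality [18] in the following form. Consider $k$ i.i.d. variables with variance at most $s^2$ that differ from their mean by at most $b$. Their average exceeds the mean by more than $\sqrt{2s^2\ell/k}+2b\ell/(3k)$ with probability at most $e^{-\ell}$, and likewise for the lower tail.

*Part (a).* By (12) and $\pi\ge\ell/m$, we have $|(P-P_m)f_\theta(x)|\le3\sqrt{\pi\ell/m}$ except with probability $2e^{-\ell}$. Replace $\ell$ by $\ell+\log(1/\delta')$, both here and in the definition of $\Theta$. A union bound and Lemma 5 then give the tail bound. Taking $\delta'=1/m$ and using $d_x\le2$ gives the bound on the mean.

*Part (b).* Halve $\{1,\ldots,m\}$ repeatedly to obtain a binary tree of blocks $I$, with root $I_0$. Let $I^+$ be the parent of $I$. Draw one independent copy of the whole sample, and let $X_I$ be the value of $X$ when the samples in $I$ are replaced by their copies. The pair $(X_I,X_{I^+})$ is independent of the original samples in $I$.

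The Efron–Stein inequality [18] bounds the variance of a function of independent variables by half the sum of its mean squared changes under single replacements. Apply it coordinatewise, conditionally on the variables that are not replaced. This gives

$$
\mathbb E\|X-X_I\|^2\le|I|s^2,\qquad \mathbb E\|X_I-X_{I^+}\|^2\le|I|s^2. \tag{13}
$$

The difference $f_\theta(X_I)-f_\theta(X_{I^+})$ is at most $2\|X_I-X_{I^+}\|$ in absolute value. By (12), it vanishes outside a set of $P$-measure $2\pi$. Apply Bernstein's inequality conditionally to each $\theta\in\Theta$ and each block with $|I|\pi\ge\ell$. Except with total probability $4m|\Theta|e^{-\ell}\le1/m$, all of the following hold:

$$
P_I\{f_\theta(X_I)>0\}\le4\pi, \tag{14}
$$

$$
(P-P_I)\big[f_\theta(X_I)-f_\theta(X_{I^+})\big]\le7\|X_I-X_{I^+}\|\sqrt{\pi\ell/|I|}\qquad(I\ne I_0), \tag{15}
$$

$$
(P-P_m)f_\theta(X_{I_0})\le3\sqrt{\pi\ell/m}. \tag{16}
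$$

Work on this event and fix $\theta\in\Theta$. Let $b$ be the power of two with $\ell\le b\pi<2\ell$, so that $1<b\le m$. For all $x,x'$,

$$
f_\theta(x)-f_\theta(x')\le2\|x-x'\|\,\mathbf 1\{f_\theta(x)>0\}.
$$

Use this under $P$ with (12), and under $P_I$ with (14). For $|I|=b$ we obtain

$$
(P-P_I)\big[f_\theta(X)-f_\theta(X_I)\big]\le10\pi\|X-X_I\|\le15\|X-X_I\|\sqrt{\pi\ell/b}. \tag{17}
$$

Telescoping up the tree gives the identity

$$
\begin{aligned}
(P-P_m)f_\theta(X)={}&\sum_{|I|=b}\frac bm(P-P_I)\big[f_\theta(X)-f_\theta(X_I)\big]\\
&+\sum_{b\le|I|<m}\frac{|I|}m(P-P_I)\big[f_\theta(X_I)-f_\theta(X_{I^+})\big]+(P-P_m)f_\theta(X_{I_0}).
\end{aligned}
$$

By (15)–(17), this is at most $v\sqrt\pi$, where

$$
v=\sqrt\ell\,\Big(\frac3{\sqrt m}+15\sum_I\frac{\sqrt{|I|}}m\|X-X_I\|+7\sum_{I\ne I_0}\frac{\sqrt{|I|}}m\|X_I-X_{I^+}\|\Big)
$$

does not depend on $\theta$. By (13), each level of the tree contributes at most $s$ to the mean of either sum. Thus $\mathbb Ev\le C\sqrt\ell\,(m^{-1/2}+s\log m)$. Apply Lemma 5, and use $d_X\le2$ on the exceptional event. This proves (b) for a large enough $C_0$. ∎

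## Appendix C: Proof of Lemma 3

For $m\le N\le3m$, let $x_N$ minimize (4), and put

$$
\psi_N=\mathbb E\hat\Psi_N(x_N),\qquad \beta_N=\Psi^\star+2\mu-\psi_N,\qquad e_N=\mathbb E\Psi(x_N,P)-\Psi^\star\ge0 .
$$

Evaluate $\hat\Psi_N$ at a minimizer of $\Psi(\cdot,P)$. Lemmas 1 and 2(a) then give $\beta_N\ge0$. By (3) and $m\mu\ge1$, we also have $\beta_N\le1+2\mu\le3m\mu$.

*Stability.* For $N>m$, let $\hat\Psi_N^{-t}$ be the objective (4) built from the $N-1$ samples other than $t$, with minimizer $x_N^{-t}$. Counting subsets shows that $\hat\Psi_N=\frac1N\sum_t\hat\Psi_N^{-t}$. Strong convexity gives

$$
\hat\Psi_N^{-t}(x_N)\ge\hat\Psi_N^{-t}(x_N^{-t})+\mu\|x_N-x_N^{-t}\|^2 .
$$

Average over $t$ and take expectations. By symmetry,

$$
\mu\,\mathbb E\|x_N-x_N^{-t}\|^2\le\psi_N-\psi_{N-1}=\beta_{N-1}-\beta_N .
$$

In particular, $\beta_N$ is non-increasing. Replacing sample $t$ leaves $x_N^{-t}$ unchanged, so it changes $x_N$ in root mean square by at most

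$$
s_N=2\sqrt{(\beta_{N-1}-\beta_N)/\mu}.
$$

*Generalization.* For each subset $S$ in (4), apply Lemmas 1 and 2(b) to $X=x_N$, treating the samples outside $S$ as auxiliary. Averaging over $S$ gives $\mathbb E\Psi(x_N,P)\le\psi_N+\mu(1+s_N\sqrt m)$. Equivalently,

$$
e_N+\beta_N\le3\mu+2\sqrt{m\mu(\beta_{N-1}-\beta_N)}. \tag{18}
$$

*Solving the recursion.* We claim that $\beta_{2m}\le32\mu$. We may assume $\beta_{2m}\ge6\mu$. For $m<N\le2m$, (18) then implies

$$
\beta_N^2\le16m\mu(\beta_{N-1}-\beta_N).
$$

If $\beta_{N-1}\le2\beta_N$, this gives $1/\beta_N-1/\beta_{N-1}\ge1/(32m\mu)$. Otherwise the same difference is at least $1/\beta_{N-1}\ge1/(3m\mu)$. Summing over these $m$ values of $N$ proves the claim.

Finally, average (18) over $2m<N\le3m$. Convexity of $\Psi(\cdot,P)$ and concavity of the square root give

$$
\mathbb E\Psi(\bar x,P)-\Psi^\star\le\frac1m\sum_{N=2m+1}^{3m}e_N\le3\mu+2\sqrt{\mu\beta_{2m}}\le15\mu .\qquad∎
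$$
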